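\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\step}[1]{\text{\textcircled{\scriptsize #1}}}

\title{Smoothing Proximal Gradient Methods under Sparsity Constraints:\\
Global Rates by Shrinking Toward the Origin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Smoothing Proximal Gradient Methods (SPGM) minimize a nonsmooth function $F$ over sparse vectors, using either hard thresholding (SPGM-IHT) or random block updates (SPGM-BCD). The main result of Yuan (ICML 2024) gives their rates of convergence to a global minimizer $\bar x$, up to an irreducible error of order $L_F\|\bar x\|$, where $L_F$ is a Lipschitz constant. This paper gives a short proof of these rates. The main idea is that shrinking a block of coordinates preserves sparsity, so each step can be compared with a step toward the origin. For SPGM-BCD this yields a last-iterate objective bound, lowers the irreducible error from $(3+2\epsilon)L_F\|\bar x\|$ to $L_F\|\bar x\|$, and removes the conditions on the proximal parameters. The original hypotheses are inconsistent, so we work under weaker ones that can be satisfied. A quadratic example shows that one transient term for SPGM-IHT, and the dependence on the block size for SPGM-BCD, must then be corrected. We prove the corrected statements.
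\end{abstract}

\section{Introduction}

We study the minimization of a nonsmooth composite function over sparse vectors:
\begin{equation}\label{eq:main}
\min_{x\in\mathbb{R}^n}\ F(x)\triangleq f(x)+h(Ax-b),\quad \text{s.t. } \|x\|_0\le s.
\end{equation}
The data are $A\in\mathbb{R}^{m\times n}$, $b\in\mathbb{R}^m$, an integer $1\le s\le n$, a continuously differentiable convex function $f$, and a convex function $h$. Sparse robust regression and sparse support vector machines are standard examples.

Yuan \cite{yuan} analyzes two methods for Problem \eqref{eq:main}, SPGM-IHT and SPGM-BCD. The latter uses the block search of \cite{ysz}. The main result of that work is a global rate for each method, with constant or diminishing stepsizes (Theorems 4.6, 4.7, 4.13 and 4.14 of the ICML version). These rates contain an irreducible error proportional to $\|\bar x\|$. As noted there, the same error appears in the analysis of projected subgradient descent by Liu, Li and Shen \cite{lls}; see \cite{pan} for recent bounds on that method.

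\begin{table}[ht]
\centering
\caption{Objective bounds for diminishing stepsizes. The constant $L$ is defined in Section \ref{sec:alg}.}
\label{tab}
\smallskip
\begin{tabular}{|l|c|c|c|}
\hline
 & Iterate & Proximal Parameters & Convergence Rate\\ \hline
SPGM-IHT \cite{yuan} & best & arbitrary & $\mathcal{O}(\ln t/t)+L\|\bar x\|$\\ \hline
SPGM-IHT [this paper] & last & arbitrary & $\mathcal{O}(\ln t/t)+L\|\bar x\|$\\ \hline
SPGM-BCD \cite{yuan} & best & large enough, given $\epsilon$ & $\mathcal{O}(\ln t/t)+(3+2\epsilon)L\|\bar x\|$\\ \hline
SPGM-BCD [this paper]$^a$ & last & arbitrary & $\mathcal{O}(\ln t/t)+L\|\bar x\|$\\ \hline
\end{tabular}

\smallskip
{\footnotesize Note $a$: For blocks of size $k$, the stepsizes are $n/k$ times those of \cite{yuan}. With the original stepsizes the rate holds if $\bar x\ne0$ (Theorem \ref{thm:dist}) and can fail if $\bar x=0$ (Proposition \ref{prop:ex}).}
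\end{table}

The ingredients of our proof have classical sources. In convex optimization, a model-minimizing step is commonly compared with a point on the segment from the iterate to the minimizer \cite{nesterov,rt}. Under a sparsity constraint this segment may be infeasible. For smooth objectives, the analyses of hard thresholding in \cite{jtk,lb} therefore compete with vectors much sparser than the iterate. We apply the segment comparison to the sparsest competitor, the origin. It can be approached one block at a time without losing feasibility, and its suboptimality is at most $L_F\|\bar x\|$. We handle the smoothing as an inexact oracle, in the spirit of \cite{dgn}.

The argument in \cite{yuan} passes through eleven lemmas. Three parts of it are no longer needed. \textbf{(i)} The regularity theory of the smoothed objective, in $x$ and in the smoothing parameter. \textbf{(ii)} The optimality conditions of the combinatorial block subproblem. \textbf{(iii)} The distances measured in random, changing block metrics, together with the control of their condition numbers.

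\medskip\noindent\textbf{Contributions.}
\textbf{(i)} We reduce the analysis to two short lemmas (Section \ref{sec:smooth}).
\textbf{(ii)} We deduce objective and distance bounds for both methods and both stepsize rules, with the improvements in Table \ref{tab} (Section \ref{sec:rate}). All constants are explicit except one, in the distance bound for SPGM-BCD.
\textbf{(iii)} We show that each bound of \cite{yuan} that we modify fails in its original form once the hypotheses are made consistent (Section \ref{sec:ex}).
The proofs use only elementary convexity. The stationarity results of \cite{yuan} are separate from the rates and are not revisited.

\medskip\noindent\textbf{Notations.}
Norms are Euclidean or spectral, $\|d\|_C^2\triangleq d^{\mathsf T}Cd$, and $[n]\triangleq\{1,\dots,n\}$. A vector is \emph{feasible} if it has at most $s$ nonzero entries. We fix a global minimizer $\bar x$ of \eqref{eq:main}. For $B\subseteq[n]$, the vector $x_B\in\mathbb{R}^n$ agrees with $x$ on $B$ and vanishes elsewhere. Iteration indices are superscripts on vectors, matrices and sets, and subscripts on scalars.

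\section{Smoothing Proximal Gradient Methods}\label{sec:alg}

Both methods work with the penalty function
\[
\J(x,y;\mu)\triangleq f(x)+h(y)+\tfrac1{2\mu}\|Ax-b-y\|^2 .
\]
The stepsizes $\mu_t>0$, $t\ge0$, are either \emph{constant}, $\mu_t=\bar\mu$, or \emph{diminishing}, $\mu_t=\eta/(t+t_0)$ with $t_0\ge1$. In both cases $\rho_t\triangleq\mu_{t-1}/\mu_t$ is nonincreasing and lies in $[1,2]$.

\medskip\noindent\textbf{Algorithm 1} (SPGM \cite{yuan}). Fix a feasible $x^1$ and $\theta,\theta_1,\theta_2>0$. For $t=1,2,\dots$:
\begin{itemize}
\item[(S1)] Set $y^t=\arg\min_y\J(x^t,y;\mu_{t-1})$ and $r^t=\nabla_x\J(x^t,y^t;\mu_t)$.
\item[(S2)] Option \textbf{IHT}: set $B^t=[n]$ and $\mathbf H^t=(A_s^2/\mu_t+M_s+\theta)I$.

Option \textbf{BCD}: draw a uniform $k$-subset $B^t$ of $[n]$, independently of the past, and set $\mathbf H^t=(A^{\mathsf T}A+\theta_1I)/\mu_t+\tilde M+\theta_2I$.
\item[(S3)] Set $x^{t+1}=x^t+d^t$, where $d^t$ minimizes
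\[
\M_t(d)\triangleq\la r^t,d\ra+\tfrac12\|d\|^2_{\mathbf H^t}
\]
over all $d$ supported in $B^t$ such that $x^t+d$ is feasible.
\end{itemize}
The initial value $y^1$ in (S1) is the one implicit in \cite{yuan}. The constants in (S2) come from the first of our two assumptions.

\begin{assumption}\label{ass:1}
There are $A_s>0$ and a symmetric $\tilde M$ with $0\prec V_sI\preceq\tilde M\preceq M_sI$ such that, whenever $x$ and $x+d$ are feasible,
\[
\tfrac{V_s}2\|d\|^2\le f(x+d)-f(x)-\la\nabla f(x),d\ra\le\tfrac12\|d\|_{\tilde M}^2,
\qquad \|Ad\|\le A_s\|d\|.
\]
\end{assumption}

\begin{assumption}\label{ass:2}
The function $h$ is $L_h$-Lipschitz. Moreover, $\|\nabla f\|\le L_f$ on the set $\X$ consisting of $0$, $\bar x$ and all points that the algorithm can visit from $x^1$.
\end{assumption}

We put $L_F\triangleq L_f+L_h\|A\|$ and $L\triangleq L_f+\rho_1L_h\|A\|$. Thus $L=L_F$ for constant stepsizes, and $L$ is the constant $L_F'$ of \cite{yuan} for diminishing ones. Adding the lower bounds of Assumption \ref{ass:1} based at $x$ and at $u$, and using Cauchy--Schwarz, gives
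\begin{equation}\label{eq:diam}
V_s\|u-x\|\le\|\nabla f(u)-\nabla f(x)\|\le2L_f\qquad(u,x\in\X).
\end{equation}
The lower bound based at $0$, together with the Lipschitz continuity of $h$, gives
\begin{equation}\label{eq:origin}
F(0)-F(\bar x)\le L_F\|\bar x\|-\tfrac{V_s}2\|\bar x\|^2 .
\end{equation}

\noindent\textbf{Remarks.}
\textbf{(i)} These are the assumptions of \cite{yuan}, except that the gradient bound is imposed there at every feasible point. Then \eqref{eq:diam} would bound the feasible set, which contains a line. Read literally, the original theorems therefore hold vacuously. This conflict is familiar from stochastic gradient methods \cite{nguyen}, and we make no use of it.
\textbf{(ii)} In Assumption \ref{ass:2} a finite $L_f$ always exists. Parts (a) and (b) of Lemma \ref{lem:model} are proved without $L_f$, and they keep the iterates in a fixed sublevel set of $F$. The feasible part of that set is bounded by Assumption \ref{ass:1}.

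\section{Smooth and Descent Analysis}\label{sec:smooth}

This section applies to both methods and both stepsize rules. We track
\[
e_t\triangleq\J(x^t,y^t;\mu_t)+\tfrac12L_h^2\mu_{t-1}-F(\bar x),
\qquad z_t\triangleq\tfrac{V_s}2\|x^t-\bar x\|^2,
\]
and we collect the errors in the deterministic quantities
\[
\varepsilon_t\triangleq\tfrac12L_h^2\mu_{t-1}+\tfrac{2L_FL_h\|A\|}{V_s}(\rho_t-1),
\qquad c_t\triangleq L\|\bar x\|+\varepsilon_t .
\]
For constant stepsizes, $\varepsilon_t=\frac12L_h^2\bar\mu$. For diminishing stepsizes, $\varepsilon_t=C_\Upsilon/(t+t_0-1)\le C_\Upsilon/t$, where $C_\Upsilon\triangleq\frac12\eta L_h^2+2L_FL_h\|A\|/V_s$ as in \cite{yuan}.

\subsection{Smooth Analysis}

The next lemma contains everything we need about the smoothing.

\begin{lemma}\label{lem:model}
(Proof in Appendix \ref{app:model}) For every $t\ge1$ and every realization of the blocks:
\begin{itemize}
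\item[\textbf{(a)}] $0\le F(x^t)-F(\bar x)\le e_t$.
\item[\textbf{(b)}] $e_{t+1}\le e_t+\M_t(d^t)\le e_t$.
\item[\textbf{(c)}] $\|r^t\|\le L$, and for all $u\in\X$,
\[
e_t+\la r^t,u-x^t\ra+\tfrac{V_s}2\|u-x^t\|^2\le F(u)-F(\bar x)+\varepsilon_t .
\]
\end{itemize}
\end{lemma}

\subsection{Descent Analysis}

Let $\overline A$ and $\overline V$ be the largest eigenvalues among all $k\times k$ principal submatrices of $A^{\mathsf T}A$ and of $\tilde M$, respectively. We define
\[
H_t\triangleq \frac a{\mu_t}+a',\qquad
(p,a,a')\triangleq
\begin{cases}
(1,\ A_s^2,\ M_s+\theta)&\text{for IHT},\\
(k/n,\ \overline A+\theta_1,\ \overline V+\theta_2)&\text{for BCD}.
\end{cases}
\]
Each index belongs to $B^t$ with probability $p$. Also $H_t>V_s$, and $\|d\|^2_{\mathbf H^t}\le H_t\|d\|^2$ for all $d$ supported in $B^t$. Comparing $d^t$ with a negative multiple of $x^t_{B^t}$ gives our key estimate.

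\begin{lemma}\label{lem:shrink}
(Proof in Appendix \ref{app:shrink}) \textbf{Shrinking Inequality.} For all $t\ge1$ and $\lambda\in(0,1]$,
\[
\E[e_{t+1}]\le\E[e_t]-\frac{\lambda pV_s}{H_t}\Big(\E\big[e_t+(1-\lambda)z_t\big]-c_t\Big).
\]
\end{lemma}

\noindent\textbf{Remarks.}
\textbf{(i)} The choice $\lambda=1$ gives a scalar recursion for the objective. Small $\lambda$ controls the distance.
\textbf{(ii)} The only fact used about the combinatorial search is that it does at least as well as one explicit trial step.

\section{Convergence Analysis}\label{sec:rate}

We first record the target. Let $\Delta_F^t\triangleq\E[\min_{i\le t}F(x^i)]-F(\bar x)$. The four rate theorems of \cite{yuan} bound both $\Delta_F^t$ and $\E[z_{t+1}]$ by
\begin{align}
&K\gamma^t+D\bar\mu+\kappa L\|\bar x\|
&&\text{for constant stepsizes, with }\gamma\triangleq1-V_s/H_1,\label{eq:Y1}\\
&\frac{K+D(1+\ln t)}{t}+\kappa L\|\bar x\|
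&&\text{for diminishing stepsizes, with }\eta=a/V_s.\label{eq:Y2}
\end{align}
For $z_{t+1}$ the denominator in \eqref{eq:Y2} is $t+1$. For SPGM-IHT, $\kappa=1$ and the two pairs $(K,D)$ are
\[
(K_1,D_1)=\Big(z_1,\ \tfrac{3L^2}{A_s^2}+\tfrac{L_h^2}2\Big),\qquad
(K_2,D_2)=\Big(\tfrac{H_1}{V_s}z_1,\ \tfrac{3L^2}{V_s}+C_\Upsilon\Big).
\]
For SPGM-BCD, $\kappa=3+2\epsilon$, the parameters $\theta_1,\theta_2$ must exceed thresholds depending on $\epsilon>0$, and $K,D$ are explicit constants independent of $t$ and $\bar\mu$.

By Lemma \ref{lem:model}(a), $\Delta_F^t\le\E[F(x^t)]-F(\bar x)\le\E[e_t]$. We therefore state our objective bounds for $e_t$.

\subsection{Convergence Rate for SPGM-IHT}

For hard thresholding, Lemma \ref{lem:model} alone suffices.

\begin{theorem}\label{thm:iht}
(Proof in Appendix \ref{app:iht}) \textbf{Objective and Distance.} SPGM-IHT satisfies
\begin{equation}\label{eq:rec}
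H_tz_{t+1}\le(H_t-V_s)z_t+V_s\big(c_t+\tfrac{L^2}{2H_t}-e_t\big).
\end{equation}
\begin{itemize}
\item[\textbf{(a)}] For constant stepsizes,
\[
z_{t+1}+(1-\gamma^t)e_t\le\gamma^tz_1+(1-\gamma^t)\Big[\big(\tfrac{L^2}{2A_s^2}+\tfrac{L_h^2}2\big)\bar\mu+L\|\bar x\|\Big].
\]
\item[\textbf{(b)}] For diminishing stepsizes with $\eta=A_s^2/V_s$,
\[
(t+1)z_{t+1}+te_t\le\tfrac{H_0}{V_s}z_1+\big(\tfrac{L^2}{2V_s}+C_\Upsilon\big)(1+\ln t)+tL\|\bar x\|.
\]
\end{itemize}
\end{theorem}

\noindent\textbf{Remarks.}
\textbf{(i)} Inequality \eqref{eq:rec} implies the recursions stated in Theorems 4.6 and 4.7 of \cite{yuan}. Its proof condenses the projection estimate in Lemma 4.5 there.
\textbf{(ii)} Dropping either term on the left of (b) gives both bounds \eqref{eq:Y2}, with constants at most $K_2,D_2$. Likewise, (a) gives the distance bound \eqref{eq:Y1} with constants at most $K_1,D_1$.
\textbf{(iii)} Part (a) gives the objective bound \eqref{eq:Y1} with $K_1\gamma^t/(1-\gamma^t)$ in place of $K_1\gamma^t$. Proposition \ref{prop:ex}(a) shows that the denominator cannot be dropped.

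\subsection{Convergence Rate for SPGM-BCD}

Here $p=k/n$, and $\theta_1,\theta_2>0$ are arbitrary. The objective rates are the case $\lambda=1$ of Lemma \ref{lem:shrink}.

\begin{theorem}\label{thm:bcd}
(Proof in Appendix \ref{app:bcd}) \textbf{Objective.} SPGM-BCD satisfies the following for all $t\ge1$.
\begin{itemize}
\item[\textbf{(a)}] For constant stepsizes, with $K=e_1$,
\begin{equation}\label{eq:B1}
\E[e_t]\le K\big(1-\tfrac{pV_s}{H_1}\big)^{t-1}+\tfrac12L_h^2\bar\mu+L\|\bar x\|.
\end{equation}
\item[\textbf{(b)}] For diminishing stepsizes with $\eta=a/(pV_s)$, and with $K=H_0e_1/(pV_s)$,
\begin{equation}\label{eq:B2}
\E[e_t]\le\frac{K+C_\Upsilon(1+\ln t)}t+L\|\bar x\|.
\end{equation}
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:dist}
(Proof in Appendix \ref{app:dist}) \textbf{Distance.} For any $\bar\mu>0$ or any $\eta>0$, SPGM-BCD satisfies:
\begin{itemize}
\item[\textbf{(a)}] $z_t\le3e_t+3L_F\|\bar x\|$ for all $t$. If $\bar x=0$, then $z_t\le e_t$.
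\item[\textbf{(b)}] $\limsup_{t\to\infty}\E[e_t+z_t]\le L\|\bar x\|+\lim_{t\to\infty}\varepsilon_t$.
\item[\textbf{(c)}] For the stepsizes of Theorem \ref{thm:bcd} and any $\kappa>1$, there is $K<\infty$ such that \eqref{eq:B1}, respectively \eqref{eq:B2}, holds for all $t$ with $\E[z_t]$ on the left and $\kappa L\|\bar x\|$ as the last term.
\end{itemize}
\end{theorem}

\noindent\textbf{Remarks.}
\textbf{(i)} Lemma \ref{lem:model}(c) with $u=x^1$ gives $e_1\le F(x^1)-F(\bar x)+\varepsilon_1$.
\textbf{(ii)} Compared with \eqref{eq:Y1} and \eqref{eq:Y2}, the contraction factor and $\eta$ involve $pV_s$ instead of $V_s$. Proposition \ref{prop:ex}(b) shows that $p$ cannot be omitted.
\textbf{(iii)} If $\bar x\ne0$, Theorem \ref{thm:dist}(b) shows that the original bounds for SPGM-BCD hold for all large $t$, with their original stepsizes and constants. Here we use that $D\ge L_h^2/2$ in \eqref{eq:Y1}.
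\textbf{(iv)} The constant $K$ in Theorem \ref{thm:dist}(c) depends on the instance and the stepsizes, and we have no formula for it. Part (a) and Theorem \ref{thm:bcd} give a fully explicit distance bound, with the larger irreducible error $6L\|\bar x\|$.

\section{Counterexamples}\label{sec:ex}

One quadratic instance accounts for both corrections.

\begin{proposition}\label{prop:ex}
(Proof in Appendix \ref{app:ex}) Let $f(x)=\frac12\|x\|^2+\frac12x_1^2$, $h=0$, $A=I$, $b=0$ and $x^1=(1,0,\dots,0)^{\mathsf T}$. Then $\bar x=0$, and our assumptions hold with $V_s=A_s=1$, $M_s=L_f=2$, $L_h=0$ and $\tilde M=\mathrm{diag}(2,1,\dots,1)$.
\begin{itemize}
\item[\textbf{(a)}] For SPGM-IHT with $\bar\mu\le1/24$, the objective bound \eqref{eq:Y1} with $(K_1,D_1)$ fails at $t=1$.
\item[\textbf{(b)}] For SPGM-BCD with $k<n/4$ and any $\theta_1,\theta_2>0$, no constants $K,D$ independent of $t$ and $\bar\mu$ make \eqref{eq:Y1} or \eqref{eq:Y2} valid, for either the objective or the distance.
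\end{itemize}
\end{proposition}

\noindent\textbf{Remarks.} The failure in (a) arises because Lemma A.2 of \cite{yuan}, stated for nonnegative sequences, is applied to a sequence that can be negative. The argument for SPGM-BCD in \cite{yuan} averages over $B^t$ as though $x^{t+1}$ were independent of it, for instance in Lemma 4.12(b).

\section{Conclusions}

The global rates of SPGM follow from one lemma on the smoothing, combined with a projection estimate for SPGM-IHT and a shrinking step for SPGM-BCD. The proof also explains the irreducible error: by \eqref{eq:origin}, it is an accuracy that the zero vector already attains. Bounds that reflect the practical advantage of the block search will have to use its ability to change the support.

\appendix
\section*{Appendix}

Appendices \ref{app:A}, \ref{app:B} and \ref{app:ex} prove the results of Sections \ref{sec:smooth}, \ref{sec:rate} and \ref{sec:ex}, in that order.

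\section{Proofs for Section \ref{sec:smooth}}\label{app:A}

\subsection{Proof of Lemma \ref{lem:model}}\label{app:model}

\begin{proof}
Let $v^t\triangleq Ax^t-b-y^t$ and $w\triangleq v^t/\mu_{t-1}$. The optimality of $y^t$ means that $w\in\partial h(y^t)$, so $\|w\|\le L_h$. Since $r^t=\nabla f(x^t)+\rho_tA^{\mathsf T}w$, we get $\|r^t\|\le L$.

\smallskip\noindent\textbf{(a)} The iterate is feasible, and
\[
h(Ax^t-b)-h(y^t)\le L_h\|v^t\|\le\tfrac1{2\mu_t}\|v^t\|^2+\tfrac12L_h^2\mu_t .
\]
The claim follows from $\mu_t\le\mu_{t-1}$.

\smallskip\noindent\textbf{(b)} The optimality of $y^{t+1}$ and Assumption \ref{ass:1} give
\[
\J(x^{t+1},y^{t+1};\mu_t)\le\J(x^{t+1},y^t;\mu_t)\le\J(x^t,y^t;\mu_t)+\M_t(d^t),
\]
because $\|d^t\|^2_{\tilde M}+\|Ad^t\|^2/\mu_t\le\|d^t\|^2_{\mathbf H^t}$ under either option. As $\|v^{t+1}\|\le L_h\mu_t$, replacing $\mu_t$ by $\mu_{t+1}$ in the leftmost term raises it by at most
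\[
\tfrac12L_h^2\mu_t(\rho_{t+1}-1)\le\tfrac12L_h^2\mu_t(\rho_t-1)=\tfrac12L_h^2(\mu_{t-1}-\mu_t).
\]
Hence $e_{t+1}\le e_t+\M_t(d^t)$. Finally, $\M_t(d^t)\le\M_t(0)=0$.

\smallskip\noindent\textbf{(c)} With $d=u-x^t$, we have
\begin{align*}
\J(x^t,y^t;\mu_t)+\la r^t,d\ra+\tfrac{V_s}2\|d\|^2
&\overset{\step1}{\le}f(u)+h(y^t)+\tfrac{\rho_t}2\la w,v^t\ra+\rho_t\la w,Ad\ra\\
&\overset{\step2}{\le}f(u)+h(y^t)+\la w,v^t+Ad\ra+(\rho_t-1)\la w,Ad\ra\\
&\overset{\step3}{\le}F(u)+(\rho_t-1)L_h\|A\|\tfrac{2L_F}{V_s}.
\end{align*}
Step \step1 is Assumption \ref{ass:1}. Step \step2 holds because $\rho_t\le2$ and $\la w,v^t\ra\ge0$. Step \step3 combines the subgradient inequality, in which $v^t+Ad=Au-b-y^t$, with \eqref{eq:diam}. Now add $\frac12L_h^2\mu_{t-1}-F(\bar x)$ to both sides.
\end{proof}

\subsection{Proof of Lemma \ref{lem:shrink}}\label{app:shrink}

\begin{proof}
Let $\alpha=\lambda V_s/H_t$. The step $-\alpha x^t_{B^t}$ does not enlarge the support of $x^t$, so it is admissible in (S3). By Lemma \ref{lem:model}(b),
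\[
e_{t+1}-e_t\le\M_t(-\alpha x^t_{B^t})\le-\alpha\sum_{i\in B^t}\Big(r^t_ix^t_i-\tfrac{\lambda V_s}2(x_i^t)^2\Big).
\]
Given the past, the right side has mean $-\alpha p\big(\la r^t,x^t\ra-\frac{\lambda V_s}2\|x^t\|^2\big)$. We apply Lemma \ref{lem:model}(c) at $u=0$, using \eqref{eq:origin}, and at $u=\bar x$, using $\|r^t\|\le L$:
\[
\la r^t,x^t\ra\ge e_t+\tfrac{V_s}2\|x^t\|^2-c_t,
\qquad
\la r^t,x^t\ra\ge e_t+z_t-c_t .
\]
Averaging with weights $\lambda$ and $1-\lambda$ gives $\la r^t,x^t\ra-\frac{\lambda V_s}2\|x^t\|^2\ge e_t+(1-\lambda)z_t-c_t$. Taking expectations completes the proof.
\end{proof}

\section{Proofs for Section \ref{sec:rate}}\label{app:B}

\subsection{Proof of Theorem \ref{thm:iht}}\label{app:iht}

\begin{proof}
The iterate $x^{t+1}$ is a feasible point nearest to $g\triangleq x^t-r^t/H_t$, so it is obtained by zeroing entries of $g$. Thus $\|x^{t+1}\|\le\|g\|$ and $\|g-x^{t+1}\|\le\|g-x^t\|\le L/H_t$. These two facts give, in turn,
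\begin{align*}
\|x^{t+1}-\bar x\|^2&\le\|g-\bar x\|^2+2\la g-x^{t+1},\bar x\ra\\
&\le\|x^t-\bar x\|^2+\tfrac2{H_t}\Big(\la r^t,\bar x-x^t\ra+\tfrac{L^2}{2H_t}+L\|\bar x\|\Big).
\end{align*}
By Lemma \ref{lem:model}(c), $\la r^t,\bar x-x^t\ra\le\varepsilon_t-e_t-z_t$. Multiplying by $V_sH_t/2$ yields \eqref{eq:rec}. Below we use that $e_i\ge e_t$ for $i\le t$.

\smallskip\noindent\textbf{(a)} For $i\le t$, \eqref{eq:rec} gives $z_{i+1}\le\gamma z_i+(1-\gamma)\big(c_1+\frac{L^2}{2H_1}-e_t\big)$. Iterate over $i=1,\dots,t$ and use $H_1\ge A_s^2/\bar\mu$.

\smallskip\noindent\textbf{(b)} Here $H_i-V_s=H_{i-1}$ and $H_i\ge V_s(i+1)$. So \eqref{eq:rec} telescopes to
\[
\tfrac{H_t}{V_s}z_{t+1}+te_t\le\tfrac{H_0}{V_s}z_1+tL\|\bar x\|+\big(\tfrac{L^2}{2V_s}+C_\Upsilon\big)\sum_{i=1}^t\tfrac1i .
\]
The last sum is at most $1+\ln t$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:bcd}}\label{app:bcd}

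\begin{proof}
Let $q_t\triangleq\E[e_t]-L\|\bar x\|$, so that $q_1\le e_1$. Lemma \ref{lem:shrink} with $\lambda=1$ reads
\[
H_tq_{t+1}\le(H_t-pV_s)q_t+pV_s\varepsilon_t .
\]
\textbf{(a)} Both $H_t$ and $\varepsilon_t$ are constant, so $q_{t+1}-\varepsilon_1\le(1-pV_s/H_1)(q_t-\varepsilon_1)$. Iterating gives \eqref{eq:B1}.

\smallskip\noindent\textbf{(b)} Now $H_t-pV_s=H_{t-1}$, and telescoping gives $H_{t-1}q_t\le H_0e_1+pV_sC_\Upsilon(1+\ln t)$. Since $H_{t-1}\ge pV_st$, we obtain \eqref{eq:B2}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:dist}}\label{app:dist}

\begin{proof}
\textbf{(a)} All multiples of $x^t$ are feasible, and $F$ is $V_s$-strongly convex on them. If $\bar x=0$, the minimum there is at $0$, so $z_t\le F(x^t)-F(0)\le e_t$. In general,
\[
2F(\bar x)\le2F(x^t/2)\le F(x^t)+F(0)-\tfrac{V_s}4\|x^t\|^2 .
\]
By \eqref{eq:origin}, this gives $\frac{V_s}4\|x^t\|^2+\frac{V_s}2\|\bar x\|^2\le e_t+L_F\|\bar x\|$. It remains to use $\|x^t-\bar x\|^2\le\frac32\|x^t\|^2+3\|\bar x\|^2$.

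\smallskip\noindent\textbf{(b)} Fix $\lambda\in(0,1)$ and let $\beta_t\triangleq\max\{0,\E[e_t+(1-\lambda)z_t]-c_t\}$. It suffices to prove $\beta_t\to0$, since $z_t$ is bounded by \eqref{eq:diam} and we may then let $\lambda\to0$. Lemma \ref{lem:shrink} and the monotonicity of $e_t$ give $\lambda pV_s\beta_t/H_t\le\E[e_t-e_{t+1}]$. Hence $\sum_t\beta_t/H_t<\infty$, which settles the case of constant stepsizes.

For diminishing stepsizes we have $\sum_t\beta_t/t<\infty$, and we use the standard observation that the sequence varies slowly (cf.\ \cite{bt}). From $\M_t(d^t)\le0$ and $\mathbf H^t\succeq(\theta_1/\mu_t)I$ we get $\|d^t\|\le2L\mu_t/\theta_1$. By \eqref{eq:diam}, it follows that $|z_{t+1}-z_t|\le C/t$ for a deterministic $C$. Fix $\delta>0$ and let $W_t$ be the set of integers in $[t,(1+\delta)t]$. Since $\E[e_t]$ and $c_t$ converge,
\[
\beta_t\le\min_{i\in W_t}\beta_i+C\delta+o(1)\qquad(t\to\infty).
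\]
The minimum tends to $0$, because $\sum_{i\in W_t}\beta_i/i\to0$ while $\sum_{i\in W_t}1/i\to\ln(1+\delta)>0$. As $\delta$ is arbitrary, $\beta_t\to0$.

\smallskip\noindent\textbf{(c)} If $\bar x=0$, combine (a) with Theorem \ref{thm:bcd}. Otherwise $L\|\bar x\|>0$ by \eqref{eq:diam}, so (b) gives the bound for all large $t$. Enlarging $K$ covers the finitely many remaining $t$.
\end{proof}

\section{Proofs for Section \ref{sec:ex}}\label{app:ex}

\begin{proof}[Proof of Proposition \ref{prop:ex}]
Here $y^t=x^t$ and $r^t=\nabla f(x^t)$, and $\mathbf H^t$ is diagonal with first entry $H_t>2$. By induction, $x^t=\xi_tx^1$ with $\xi_1=1$, where $\xi_{t+1}=(1-2/H_t)\xi_t$ if $1\in B^t$, and $\xi_{t+1}=\xi_t$ otherwise. The iterates stay in the unit ball, on which $\|\nabla f\|\le2$. This verifies the assumptions. Since $F(x^t)=\xi_t^2$ is nonincreasing,
\begin{equation}\label{eq:lower}
\Delta_F^t=2\E[z_t]=\E[\xi_t^2]\ge(\E[\xi_t])^2=\prod_{i=1}^{t-1}\big(1-2p/H_i\big)^2 .
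\end{equation}

\noindent\textbf{(a)} We have $\Delta_F^1=1$, whereas $K_1\gamma+D_1\bar\mu=\gamma/2+12\bar\mu<1$.

\smallskip\noindent\textbf{(b)} For constant stepsizes, fix $\tau>0$, take $t=\lceil\tau H_1\rceil$ and let $\bar\mu\to0$. The product in \eqref{eq:lower}, at $t$ or at $t+1$, tends to $\exp(-4p\tau)$, while \eqref{eq:Y1} tends to $K\exp(-\tau)$. As $4p<1$, both bounds fail for large $\tau$.

For diminishing stepsizes with $\eta=a/V_s$, we have $H_i=i+t_0+2+\theta_2$. The product in \eqref{eq:lower} is then at least a positive multiple of $t^{-4p}$, which is not $\mathcal{O}(\ln t/t)$.
\end{proof}

\end{document}
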